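# THE PRICE OF TRANSFER MECHANISMS IN STRATEGIC LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer who wants agents to improve rather than game a classifier can discount their improvement actions, or can pay a bonus on their observable features. We ask how much more the same improvement costs under a bonus, given that neither actions nor initial attributes are observed. Suppose that discounts would cost $\alpha_j$ on action $j$, and that the improvement actions have distinguishable effects on the features. For small bonuses and every population, the least cost of a bonus scheme is exactly $\sum_j\alpha_j+\max_j\alpha_j$: the largest item on the bill is paid twice. For arbitrary actions, a linear program gives the exact premium on a single action. With several actions the premium can equal the fractional chromatic number of any graph, and we determine its approximability. We also give a sharp condition for bonuses to be profitable, whose impossibility half covers bonuses of every size, and derive consequences for efficiency and for groups with unequal costs.

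## 1 INTRODUCTION

This paper determines what it costs to buy improvement from strategic agents when payments can depend only on their features. In strategic classification (Hardt et al., 2016), agents change their features to obtain a favorable decision. They can be steered toward improvement through the decision rule (Kleinberg & Raghavan, 2020; Haghtalab et al., 2020; Shavit et al., 2020), through repeated promotion decisions (Huang et al., 2026), or through audits (Ebrahimi & Franceschetti, 2026). Hu et al. (2019) study subsidies for the cost of manipulation.

Jin et al. (2022) introduce two monetary instruments for a model with both gaming and improvement. A *discount mechanism* lowers the cost of improvement actions, so those actions must be verifiable. A *transfer mechanism* pays a bonus $b(z)$ on the observed feature $z$. They analyze discounts. For transfers, they observe in their Appendix A.4 that self-reported attributes do not help and that the design problem is non-convex. This leaves open how the two instruments compare. A bonus goes both to the agent who worked to reach $z$ and to the agent who started next to it. *How much more does a given amount of improvement cost when one pays for features rather than actions?*

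Our results are as follows. When the actions are distinguishable, the premium over discounts is the largest single term of the discount bill (Theorem 3.1). It is 100% for one action and only $1/k$ for $k$ equally funded actions. For arbitrary actions we find the exact premium on one action, and show that the relative premium is at least $1/(N-1)$ with $N$ features (Theorem 3.2). The same theorem approximates the general premium within a factor equal to the number of improvement actions, which is essentially optimal unless P = NP (Theorem 3.3). These prices are first-order in the size of the bonus. They yield a profitability threshold that is sharp among bonuses of all sizes (Theorem 3.4). Section 4 treats a third-party designer and demographic groups.

Several ingredients have precedents. Ahmadi et al. (2022) place target levels on a line to maximize improvement, without payments or gaming. In one-dimensional screening, the rent is governed by an envelope condition; see Krähmer & Strausz (2024) for one-sided deviations and Li & Qiu (2026) for linear costs of signal inflation. Our factor 2 for one action is the familiar doubling of cost under a uniform type distribution. That bundling reduces rents is known from multiproduct pricing (Armstrong, 1999) and multi-project contracts (Laux, 2001). Our graph instance adapts the independent-set reduction of Kleinberg & Raghavan (2020). To our knowledge, the exact multidimensional prices and the profitability threshold are new.

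## 2 MODEL FOR STRATEGIC CLASSIFICATION WITH TRANSFERS

We use the classification model of Jin et al. (2022), which has linear costs and noiseless features. For a vector $s\ge0$, we write $|s|$ for the sum of its entries.

**Attributes, Features, and Actions.** An agent has a private attribute $x\in\mathbb R^N_{\ge0}$, $N\ge2$, drawn from a density $p$. It chooses an action $a\in\mathbb R^M_{\ge0}$, pays $c^Ta$ with $c>0$, and displays the feature $z=x+Pa$. The matrix $P\ge0$ has columns $P_j$. Actions $j\le M_+$ are improvements, and the others are gaming.

The agent's label is 1 with probability $l(\theta^Tx+q^Ta)$. Here $l$ is nondecreasing, $\theta\ge0$, $q_j=\theta^TP_j$ for improvements, and $q_j=0$ for gaming. The classifier $f(z)=\mathbf 1\{w^Tz\ge\tau\}$ is fixed, with $w\ge0$ and $P^Tw>0$.

**The Conventional Outcome.** We study the case where $f$ incentivizes gaming: the ratio $w^TP_j/c_j$ has a unique maximizer $g$, and $g$ is a gaming action. Rescale $(w,\tau)$ so that this maximum is 1. Write $t(x)=\tau-w^Tx$ for an agent's score deficit. Without a mechanism, its utility is
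$$U_0(x)=\min\{1,\max\{0,1-t(x)\}\}.$$
The agents who game form the *manipulation margin* $\mathcal M=\{0<t\le1\}$. We assume $\Pr(\mathcal M)>0$. Put
$$\gamma_j=c_j-w^TP_j .$$
Then $\gamma_g=0$ and every other $\gamma_j$ is positive. For an improvement action, $\gamma_j$ is the *minimum effective discount value* of Jin et al.

**Transfer Mechanisms.** A transfer is a bounded upper semicontinuous function $b:\mathbb R^N\to[0,\infty)$, which need not be monotone. An agent obtains
$$U(x)=\max_{a\ge0}\ \big[f(x+Pa)+b(x+Pa)-c^Ta\big].$$
As in Jin et al., ties follow the designer's recommendation, which we take to be measurable. The agent's *rent* is $R(x)=U(x)-U_0(x)\ge0$, so every transfer is individually rational for the agents. The designer may draw $b$ by a lottery whose result is published before the agents act.

**The Price of Improvement.** Define the expected payment, and the improvement obtained from agents who would otherwise game, by
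$$H=\mathbb E[b(z)],\qquad A_j=\mathbb E\big[\gamma_ja_j\mathbf 1\{x\in\mathcal M\}\big]\quad(j\le M_+).$$
Thus $A_j$ measures action $j$ by what it would cost under the minimum effective discount, and $|A|$ is the whole discount bill.

**Definition 2.1.** For $\alpha\in\mathbb R^{M_+}_{\ge0}$, the *price* $\Pi(\alpha)$ is the infimum of the numbers $\bar H$ for which some family of transfer lotteries, indexed by $\varepsilon\downarrow0$ and with all bonuses $O(\varepsilon)$, satisfies
$$A_j\ge\varepsilon\alpha_j-o(\varepsilon)\quad\text{for all } j\le M_+,\qquad H\le\varepsilon\bar H+o(\varepsilon).$$
The *premium* over discounts is $\Phi(\alpha)=\Pi(\alpha)-|\alpha|$.

The population is fixed in this limit, and the designer may tailor the transfers to it.

## 3 OPTIMAL TRANSFERS IN AUGMENTED STRATEGIC CLASSIFICATION

This section considers a single demographic group. Proofs are in Appendices A and B.

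Call the improvement actions *separable* if $P_1,\dots,P_{M_+}$ are linearly independent modulo the span of the gaming columns. This holds whenever $P$ has full column rank. Under separability, a designer who knew $x$ could read the improvement actions from $z$ and pay only the discount bill. The premium is then the cost of not knowing $x$.

**Theorem 3.1.** *If the improvement actions are separable, then for every density $p$,*
$$\Pi(\alpha)=\sum_j\alpha_j+\max_j\alpha_j .$$

The lower bound comes from imitation. An agent who starts partway along another agent's path can complete the path and keep the saving. We show that the average rent must therefore cover the average spending on each action taken separately.

For the upper bound, the designer scatters targets at random on the decision boundary, in coordinates that gaming cannot move, and pays a flat bonus for hitting one. With $k$ actions, the agents who can afford a given target fill a $k$-dimensional simplex. Most of its volume is far from the target, so the agents spend a fraction $k/(k+1)$ of the bonus on improvement.

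Separability is compatible with gaming dominating improvement. For example, take $P_1=(1,0)^T$, $P_g=(1,1)^T$ and $c_g<c_1$. No monotone reward induces action 1, yet a transfer buys it at twice the discount bill.

For general $P$, a bonus aimed at one action may be collected through others. We measure this by the linear program
$$\omega_j=\min\big\{1+\lambda:\ \lambda\ge0,\ u\in\mathbb R^N,\ u^TP_j=\gamma_j,\ -\lambda\gamma\le P^Tu\le\gamma\big\}.\tag{1}$$
We set $\omega_j=\infty$ if it is infeasible, and $\infty\cdot0=0$. For example, if the columns are $P_1=(1,0)^T$, $P_2=(0,1)^T$ and $P_g=(1,1)^T$, then $\omega_1=1+\gamma_1/\gamma_2$.

**Theorem 3.2.** *For every $P$ and every density $p$,*
$$\max\Big\{\max_j\omega_j\alpha_j,\ \frac{|\alpha|}{N-1}\Big\}\ \le\ \Phi(\alpha)\ \le\ \sum_j\omega_j\alpha_j .$$
*In particular, action $j$ alone costs exactly $1+\omega_j$ times its discount bill.*

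By Theorem 3.1, the bound $|\alpha|/(N-1)$ is attained by $N-1$ separable, equally funded actions. Where the premium falls between the maximum and the sum depends on which actions can share one rent.

For a graph $\Gamma$ with vertex weights $\alpha$, the *weighted fractional chromatic number* is
$$\chi_f(\Gamma,\alpha)=\min\Big\{\sum_I\phi_I:\ \phi\ge0,\ \sum_I\phi_I\mathbf 1_I=\alpha\Big\},$$
where $I$ ranges over the nonempty independent sets.

**Theorem 3.3.** *From any graph $\Gamma$ one can construct in polynomial time an instance with one improvement action per vertex such that $\Phi(\alpha)=\chi_f(\Gamma,\alpha)$ for all $\alpha$ and $p$. Consequently, the premium of a general instance can be approximated within a factor $M_+$ in polynomial time, but approximating it within $M_+^{1-\epsilon}$ is NP-hard for every $\epsilon>0$.*

We now turn to the principal's objective, the *subsidy surplus*. This is the gain in accuracy over the conventional outcome, minus $H$. Define
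$$J(L)=\sum_{j\le M_+}\Big(\frac{Lq_j}{\gamma_j}-1\Big)_+ .$$
When $l$ has slope $L$, this is the sum of the positive net rates of return from discounting the individual actions.

**Theorem 3.4.** *Let $l$ be $L$-Lipschitz. Let $f$ be conventionally optimal in the following sense: $w$ is a positive multiple of $\theta$, and $l(\theta^Tx)=1/2$ when $t(x)=1$. Put $\bar L=\mathbb E[l'(\theta^Tx)\mid x\in\mathcal M]$.*

1. *If the improvement actions are separable and $J(\bar L)>1$, some deterministic transfer has positive surplus.*
2. *Suppose $p(x)\le\Lambda\,p(x+hP_j/\gamma_j)$ for all $x$, all $j\le M_+$ and all $h\in[0,1]$. If $\Lambda J(L)\le1$, then no transfer of any size has positive surplus, whether or not the actions are separable.*

The densities proportional to $e^{-\epsilon|x|}$ on $\mathbb R^N_{\ge0}$ have $\Lambda\to1$ as $\epsilon\to0$. So the threshold is sharp when the actions are separable and $l$ has slope $L$ across the margin. If $J(L)>1$, transfers are profitable for every population. If $J(L)<1$, there are populations for which no transfer is profitable. A discount needs only one action with a positive net return, whereas a transfer needs the positive net returns to add up to 100%.

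## 4 SOCIAL WELL-BEING AND DEMOGRAPHIC GROUPS

**Efficiency.** Consider a third party that wants to raise the quality $\theta^Tx+q^Ta$ of agents in the margin. Order the improvement actions so that $\rho_j=q_j/\gamma_j$ is nonincreasing. A discount achieves its best quality gain per unit of money, $\rho_1$, by funding only the first action.

**Theorem 4.1.** *For separable improvement actions, the best quality gain per unit of transfer is*
$$\max_{\alpha\ne0}\frac{\rho^T\alpha}{\Pi(\alpha)}=\max_{1\le k\le M_+}\frac{\rho_1+\dots+\rho_k}{k+1}.$$

An efficient transfer may therefore fund inferior actions, because they add no rent. The second action is worth including as soon as $\rho_2>\rho_1/2$.

**Cost Disadvantage.** Suppose group 2 has the same attribute density as group 1 but has costs $\beta c$, with $\beta>1$. Both groups face the same transfer. Define $H^{(d)}$ and $A^{(d)}$ within group $d$, using that group's own margin. We use group 1's weights $\gamma_j$ for both groups, so that $A^{(1)}$ and $A^{(2)}$ are in the same units.

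**Theorem 4.2.** *Uniformly over transfers with $b\le D$, as $D\to0$,*
$$H^{(1)}-|A^{(1)}|\ \ge\ (\beta-1)|A^{(2)}|+\beta\max_jA^{(2)}_j-o(D).$$
*In particular, let there be $k$ separable improvement actions, and let a family as in Definition 2.1 buy $\alpha=(1,\dots,1)$ from group 1 with $\bar H=k+1+\epsilon$. Then*
$$\limsup\frac{|A^{(2)}|}{|A^{(1)}|}\le\frac{1+\epsilon}{\beta+k(\beta-1)}.$$

As $k$ grows, the cheapest transfers for group 1 become as efficient as discounts, and the disadvantaged group's share of the improvement tends to zero.

## A SUPPLEMENTARY MATERIALS FOR SECTION 2

We define $U$, $U_0$ and $R$ on all of $\mathbb R^N$, and extend $p$ by zero.

**Lemma A.1.** *Let $a$ be a best response of $x$, and let $z=x+Pa$. Then*

1. *$b(z)\ge R(x)+\gamma^Ta$;*
2. *$R(x+hP_j)\ge\gamma_jh$ for $0\le h\le a_j$.*

*Proof.* For every $a'\ge0$ we have $U_0(x+Pa')\le U_0(x)+w^TPa'$. Since $f\le U_0$,
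$$b(z)=U(x)+c^Ta-f(z)\ge R(x)+c^Ta-w^TPa,$$
which is part 1.

For part 2, the agent $x+hP_j$ can reach $z$ with the action $a-he_j$. Hence $U(x+hP_j)\ge U(x)+c_jh$, and so $R(x+hP_j)\ge R(x)+\gamma_jh\ge\gamma_jh$. □

### A.1 Reduction to the Decision Boundary

Fix a deterministic transfer with $b\le D$. All asymptotic notation below refers to $D\to0$, and is **uniform over such transfers and their tie-breaking rules**.

Let $\mathcal H=\{t=0\}$ be the decision boundary. Let $\pi(x)=x+t(x)P_g/c_g$ be the projection onto $\mathcal H$ along the gaming direction. For $j\ne g$, define
$$s_j=\gamma_ja_j,\qquad v_j=\frac1{\gamma_j}\Big(P_j-\frac{w^TP_j}{c_g}P_g\Big)\in w^\perp .$$
We call $s$ the agent's *spending*. If $V$ has columns $v_j$, then $\pi(x+Pa)=\pi(x)+Vs$. For $y\in\mathcal H$, put
$$r(y)=\max_{s\ge0,\ h\ge0}\ \big[b(y+Vs+hP_g/c_g)-h-|s|\big].\tag{2}$$
Only the compact set $h+|s|\le D$ matters. Hence $r$ is upper semicontinuous and takes values in $[0,D]$.

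Let $C=\max_{j\ne g}w^TP_j/\gamma_j$. Call $x$ *interior* if $CD<t(x)<1-D$. The agents in $\mathcal M$ who are not interior have probability $o(1)$.

**Lemma A.2.** *For interior $x$, we have $R(x)=r(\pi(x))$, and the best responses of $x$ correspond to the maximizers in (2). Moreover,*
$$r(y+Vs)\le r(y)+|s|\qquad(y\in\mathcal H,\ s\ge0),\tag{3}$$
*with equality if $s\le s^*$ for some maximizer $(s^*,h^*)$ at $y$.*

*Proof.* Rejection gives an interior agent at most $D<U_0(x)$, so the agent is accepted. An accepted action with overshoot $h=-t(z)\ge0$ satisfies
$$z=\pi(x)+Vs+hP_g/c_g,\qquad c_ga_g=t(x)+h-\sum_{j\ne g}w^TP_j\,a_j .$$
Its cost is therefore $t(x)+h+|s|$, and its utility is $U_0(x)$ plus the objective in (2). Conversely, every $(s,h)\ge0$ with $|s|\le D$ gives $a_g\ge0$, because $t(x)>CD$. This proves the first claim.

If $(s',h)$ is optimal at $y+Vs$, then using $(s+s',h)$ at $y$ gives (3). Using $(s^*-s,h^*)$ at $y+Vs$ gives the reverse inequality when $s\le s^*$. □

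Let $\nu$ be the image under $\pi$ of the population measure restricted to $\mathcal M$. By Fubini's theorem it has a density on $\mathcal H$, which we also denote by $\nu$. Every agent has $R\le D$ and, by Lemma A.1, $\gamma^Ta\le D$. So non-interior agents contribute $o(D)$ to each $A_j$, and
$$\mathbb E[R\,\mathbf 1_{\mathcal M}]=\int r\,d\nu+o(D).\tag{4}$$

**Lemma A.3.** *The price $\Pi$ is positively homogeneous and subadditive. If $\xi\ge0$ and every deterministic transfer with $b\le D$ satisfies $\int r\,d\nu\ge\xi^TA-o(D)$, then $\Phi(\alpha)\ge\xi^T\alpha$.*

*Proof.* Homogeneity follows by rescaling $\varepsilon$. For subadditivity, use families for $2\alpha$ and $2\alpha'$ with probability $1/2$ each.

Lemma A.1 and (4) give $H\ge|A|+\xi^TA-o(D)$. This inequality is linear in $(H,A)$ and has a uniform error, so it also holds for lotteries. Take $D=O(\varepsilon)$ and divide by $\varepsilon$. □

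## B SUPPLEMENTARY MATERIALS FOR SECTION 3

### B.1 The Rent Covers Each Action

Put
$$\eta=\sup\big\{\|\nu(\cdot+v)-\nu\|_{L^1}:\ v\in w^\perp,\ \|v\|\le D\max_j\|v_j\|\big\},\qquad\delta=D\sqrt{\eta+D}.$$
Translation is continuous in $L^1$, so $\eta\to0$. Hence $\delta=o(D)$ and $D^2\eta/\delta=o(D)$.

Let $E_j$ be the set where the rent rises at the maximal rate along action $j$:
$$E_j=\{y\in\mathcal H:\ r(y+\delta v_j)=r(y)+\delta,\ \ r(y-\delta v_j)=r(y)-\delta\}.$$

**Lemma B.1.** *For every $j\le M_+$, we have $A_j\le\int_{E_j}r\,d\nu+o(D)$.*

*Proof.* Define
$$\ell(y)=\sup\{h\ge0:\ r(y+hv_j)=r(y)+h\}\le D .$$
By (3), the function $h\mapsto r(y+hv_j)-h$ is nonincreasing. So the defining equality holds for all $0\le h<\ell(y)$, and $\ell$ is measurable. By Lemma A.2, an interior agent has $s_j\le\ell(\pi(x))$. Thus $A_j\le\int\ell\,d\nu+o(D)$.

If $\delta\le h\le D$ and $\ell(y)>h+\delta$, then $y+hv_j\in E_j$ and $r(y+hv_j)\ge h$. Therefore
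$$\nu\{\ell>h+\delta\}\le\nu\big(E_j\cap\{r\ge h\}\big)+\eta .$$
Integrating over $h\in[\delta,D]$ gives $\int\ell\,d\nu\le\int_{E_j}r\,d\nu+2\delta+D\eta$. □

### B.2 Random Targets

Our constructions pay only on $\mathcal H$. Agents with $t<0$ cannot reach $\mathcal H$, and agents with $t>1+D$ would lose by reaching it. The other non-interior agents have probability $o(1)$. So non-interior agents contribute $o(D)$ to $H$.

**Lemma B.2.** *Let $I$ be a set of $k\ge1$ improvement actions. Suppose a linear map $W:\mathbb R^N\to\mathbb R^I$ satisfies $Wv_j=e_j$ for $j\in I$, while $Wv_i\ge0$ and $|Wv_i|<1$ for every other $i\ne g$. Then $\Pi(\mathbf 1_I)\le k+1$.*

*Proof.* Fix $m>0$. Let $Z$ be a Poisson point process in $\mathbb R^I$ of intensity $m\,k!/D^k$, and publish
$$b(z)=D\cdot\mathbf 1\{z\in\mathcal H,\ Wz\in Z\}.$$
This function is upper semicontinuous because $Z$ is almost surely locally finite.

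Consider an interior agent, with $y=\pi(x)$. It can hit a target $\xi\in Z$ only if $\xi\ge Wy$. We have $|WVs|\le|s|$, with equality only when $s$ is supported on $I$. So the unique cheapest way to hit $\xi$ is to spend $\xi-Wy$ on the actions in $I$.

Let $T$ be the least value of $|\xi-Wy|$ among these targets. The simplex $\{s\in\mathbb R^I_{\ge0}:|s|\le hD\}$ has volume $(hD)^k/k!$, so
$$\Pr(T>hD)=e^{-mh^k}.$$
The agent moves to the nearest target when $T<D$, and otherwise has $s=0$. Ties have probability zero.

Its expected bonus is $D(1-e^{-m})\le mD$. By symmetry, its expected spending on each $j\in I$ is
$$\frac1k\,\mathbb E[T\,\mathbf 1\{T<D\}]=D\int_0^1mh^ke^{-mh^k}dh\ \ge\ \frac{me^{-m}D}{k+1}.\tag{5}$$
Taking $D=\varepsilon(k+1)e^m/(m\Pr(\mathcal M))$ gives $\Pi(\mathbf 1_I)\le e^m(k+1)$. Now let $m\to0$. □

*Proof of Theorem 3.1.* Lemmas B.1 and A.3 give $\Phi(\alpha)\ge\alpha_j$ for each $j$.

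For any nonempty set $I$ of improvement actions, separability provides a linear map $W$ with $WP_j=\gamma_je_j$ for $j\in I$ and $WP_i=0$ for all other actions. Lemma B.2 therefore applies to every $I$. Decompose $\alpha$ over its nested upper level sets as $\alpha=\sum_I\phi_I\mathbf 1_I$, so that $\sum_I\phi_I=\max_j\alpha_j$. By Lemma A.3,
$$\Pi(\alpha)\le\sum_I\phi_I(|I|+1)=|\alpha|+\max_j\alpha_j.\qquad\square$$

### B.3 Arbitrary Projection Matrices

*Proof of Theorem 3.2.* The constraints in (1) force $u^TP_g=0$, and then $u^Tv_i=u^TP_i/\gamma_i$. Since $\mathbb R^N=w^\perp\oplus\mathbb RP_g$, every linear functional on $w^\perp$ extends to one that vanishes on $P_g$. Hence $\omega_j-1$ is the least $\lambda\ge0$ for which the system
$$u^Tv_j\ge1,\qquad-\lambda\le u^Tv_i\le1\quad(i\ne g)\tag{6}$$
is solvable.

**The upper bound.** Let $(u,\lambda)$ be optimal in (1). Let $\psi$ have period $(1+\lambda)D$, with $\psi(h)=h$ on $(0,D]$ and a linear decrease from $D$ to 0 over the rest of the period. When $\lambda=0$, this is an upper semicontinuous sawtooth. Draw $\Xi$ uniformly from one period and publish
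$$b(z)=\psi(u^Tz+\Xi)\,\mathbf 1\{z\in\mathcal H\}.$$

Since $-\lambda|s|\le u^TVs\le|s|$, spending $s$ raises the bonus by at most $|s|$. Thus $r(y)=b(y)$. An interior agent on a rising part of $\psi$ is willing to move to the next peak using action $j$. Recommend this move, and recommend $s=0$ to the other interior agents.

Each interior agent then has expected spending $D/(2\omega_j)$ and expected rent $D/2$. Its expected bonus is the sum of the two. Taking $D$ proportional to $\varepsilon$ gives $\Pi(e_j)\le1+\omega_j$. Lemma A.3 now yields $\Phi(\alpha)\le\sum_j\omega_j\alpha_j$.

**The lower bound $\omega_j\alpha_j$.** If $\omega_j=1$, Lemmas B.1 and A.3 suffice. Otherwise fix $0\le\lambda<\omega_j-1$. System (6) is infeasible, so Farkas' lemma gives vectors $\xi,\zeta\ge0$ with
$$V\xi=v_j+V\zeta,\qquad|\xi|+\lambda|\zeta|<1 .$$
Choose $\sigma>0$ with $|\zeta|\le\sigma$ and $|\xi|+\lambda\sigma\le1$. Write $y'=y-\delta V\zeta$.

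By (3), $r(y')\ge r(y)-\delta\sigma$ for every $y$. Also $y'+\delta V\xi=y+\delta v_j$, so for $y\in E_j$ we have the stronger bound
$$r(y')\ge r(y+\delta v_j)-\delta|\xi|\ge r(y)+\delta\lambda\sigma .$$
Combining the two bounds and using $r\ge0$,
$$r(y')^2-r(y)^2\ \ge\ 2r(y)\big(r(y')-r(y)\big)\ \ge\ 2\delta\sigma\,r(y)\big((1+\lambda)\mathbf 1_{E_j}(y)-1\big).$$

For small $D$ we have $\delta|\zeta|\le D$, so the $\nu$-integral of the left side is at most $D^2\eta$. Dividing by $2\delta\sigma$ and applying Lemma B.1 gives
$$\int r\,d\nu\ge(1+\lambda)\int_{E_j}r\,d\nu-o(D)\ge(1+\lambda)A_j-o(D).$$
Apply Lemma A.3 and let $\lambda\uparrow\omega_j-1$. The argument includes the case $\omega_j=\infty$.

**The lower bound $|\alpha|/(N-1)$.** Fix $\mu>1$ and define
$$r_\mu(y)=\max_{s\ge0}\big[r(y+Vs)-|s|/\mu\big]\in[0,D],\qquad Q=\{-Vs:\ s\ge0,\ |s|\le1\}.$$
The set $Q$ is compact and convex, and contains 0. For $0<h\le D$, inequality (3) and the definition of $r_\mu$ give
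$$\{r\ge h\}=\bigcup_{r(y)\ge h}\big(y+(r(y)-h)Q\big),\qquad\{r_\mu\ge h\}=\bigcup_{r(y)\ge h}\big(y+\mu(r(y)-h)Q\big).$$
We claim that, uniformly in $h$,
$$\nu\{r_\mu\ge h\}\le\mu^{N-1}\nu\{r\ge h\}+o(1).\tag{7}$$

We use a standard covering argument from the theory of maximal functions. For $0<\epsilon\le D\le1$, let $Q_\epsilon$ be the open $\epsilon$-neighborhood of $Q$ in $w^\perp$. For $r(y)\ge h$, put $B_y=y+(r(y)-h+\epsilon)Q_\epsilon$, and let $B'_y$ be its dilation by $\mu$ about $y$.

Take finitely many of these sets, $B_i=y_i+\varrho_iQ_\epsilon$, ordered so that $\varrho_1\ge\varrho_2\ge\cdots$. Put $F_i=B_i\setminus\bigcup_{n<i}B_n$. Given $y'\in\bigcup_iB'_i$, let $i$ be the first index with $y'\in B'_i$. Write $y'=y''+(\mu-1)(y''-y_i)$ with $y''\in B_i$. If $y''\in B_n$ for some $n<i$, then
$$y'\in y_n+\varrho_nQ_\epsilon+(\mu-1)\varrho_iQ_\epsilon\subseteq B'_n,$$
contradicting the choice of $i$. So $\bigcup_iB_i'$ is covered by the dilates of the disjoint sets $F_i$.

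Each dilation multiplies volume by $\mu^{N-1}$ and moves the points of $F_i$ by $O(D)$. If the density $\nu$ is continuous and compactly supported, uniform continuity gives
$$\nu\Big(\bigcup_iB_i'\Big)\le\mu^{N-1}\nu\Big(\bigcup_iB_i\Big)+o(1),$$
with an error independent of the finite family. Approximation in $L^1$ extends this to every density.

The sets are open, so the inequality passes to the full family through a countable subcover. Finally, $\bigcup_yB_y$ lies within distance $O(\epsilon)$ of the closed set $\{r\ge h\}$. Letting $\epsilon\to0$ proves (7).

Integrating (7) over $h$ gives $\int r_\mu\,d\nu\le\mu^{N-1}\int r\,d\nu+o(D)$. For an interior agent with $y=\pi(x)$ and spending $s$, Lemma A.2 gives $r_\mu(y)\ge r(y)+(1-1/\mu)|s|$. Hence
$$(\mu^{N-1}-1)\int r\,d\nu\ge(1-1/\mu)|A|-o(D).$$
Apply Lemma A.3 and let $\mu\downarrow1$. □

### B.4 Fractional Coloring

*Proof of Theorem 3.3.* Let $\Gamma$ have vertices $1,\dots,n$. Use features $0,\dots,n$, with $w=e_0$ and $\tau=2$, and the following actions.

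| Action | Type | Column | Cost | $\gamma$ | $v$ |
|---|---|---|---|---|---|
| $g$ | gaming | $e_0$ | $1$ | $0$ | none |
| vertex $i$ | improvement | $e_0+e_i$ | $2$ | $1$ | $e_i$ |
| edge $ij$ | gaming | $2e_0+e_i+e_j$ | $7/2$ | $3/2$ | $\frac23(e_i+e_j)$ |

If $I$ is independent, the projection onto the coordinates in $I$ satisfies the hypothesis of Lemma B.2. Lemma A.3 then gives $\Phi(\alpha)\le\chi_f(\Gamma,\alpha)$.

Conversely, let $ij$ be an edge and suppose $y\in E_i\cap E_j$. Then $r(y+\delta v_j)-r(y-\delta v_i)=2\delta$. The two arguments differ by $\frac32\delta v_{ij}$, which contradicts (3). So $\{j:y\in E_j\}$ is an independent set for every $y$.

Let $\xi\ge0$ satisfy $\sum_{j\in I}\xi_j\le1$ for all independent sets $I$. By Lemma B.1,
$$\int r\,d\nu\ge\sum_j\xi_j\int_{E_j}r\,d\nu\ge\xi^TA-o(D),$$
so $\Phi(\alpha)\ge\xi^T\alpha$. Subsets of independent sets are independent, so the equality constraint defining $\chi_f$ can be relaxed to $\ge$. Linear programming duality then shows that the largest value of $\xi^T\alpha$ is $\chi_f(\Gamma,\alpha)$.

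The factor-$M_+$ approximation follows from Theorem 3.2 by solving the programs (1). For hardness, take $\alpha=\mathbf 1$. The chromatic number $\chi$ satisfies $\chi_f\le\chi\le(1+\ln n)\chi_f$ (Lovász, 1975). It is NP-hard to approximate $\chi$ within $n^{1-\epsilon}$ for every $\epsilon>0$ (Zuckerman, 2007). The same therefore holds for $\chi_f$. □

### B.5 Profitability

*Proof of Theorem 3.4.* **Part 1.** Let $I=\{j\le M_+:\bar Lq_j>\gamma_j\}$ and $k=|I|$. The condition $J(\bar L)>1$ says that $\sum_{j\in I}\bar Lq_j/\gamma_j>k+1$. Choose $m>0$ with
$$e^{-m}\sum_{j\in I}\bar Lq_j/\gamma_j>k+1,$$
and use the lottery of Lemma B.2.

An interior agent is accepted with or without the transfer. Its accuracy rises by $l(\theta^Tx+q^Ta)-l(\theta^Tx)$, and the law of its normalized spending $s/D$ depends on neither $x$ nor $D$. Since $l$ is Lipschitz and $\theta^Tx$ has a density, dominated convergence and (5) show that interior agents contribute an expected accuracy gain of at least
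$$\Pr(\mathcal M)\,\frac{me^{-m}D}{k+1}\sum_{j\in I}\frac{\bar Lq_j}{\gamma_j}-o(D).$$

The other agents contribute a loss of $o(D)$. An agent accepted in both outcomes causes no loss, because $l$ is nondecreasing. An agent rejected in both receives no bonus and takes no action. Decisions can change only when $1\le t(x)\le1+D$. These agents have probability $o(1)$ and satisfy $|l(\theta^Tx)-1/2|=O(D)$, so each causes a loss of $O(D)$.

The expected payment is at most $\Pr(\mathcal M)mD+o(D)$. By the choice of $m$, the expected surplus is positive for small $D$. Some realization of the lottery therefore has positive surplus.

**Part 2.** The conventional accuracy on $x$ is $\max\{l,1-l\}$ evaluated at $\theta^Tx$. Under any transfer, the accuracy is at most the same function evaluated at $\theta^Tx+q^Ta$. The gain is thus at most $\min\{1,Lq^Ta\}$. By Lemma A.1(1), the surplus on $x$ is at most
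$$\min\{1,Lq^Ta\}-\gamma^Ta-R(x)\ \le\ \sum_{j\le M_+}\Big(\frac{Lq_j}{\gamma_j}-1\Big)_+\min\{\gamma_ja_j,1\}-R(x).$$
Indeed, if $\gamma^Ta>1$ the left side is below $-R(x)$, and otherwise every $\gamma_ja_j$ is at most 1.

For $0<h<1$, Lemma A.1(2) and the assumption on $p$ give
$$\Pr(\gamma_ja_j>h)\le\int\mathbf 1\{R(x+hP_j/\gamma_j)\ge h\}\,p(x)\,dx\le\Lambda\Pr(R\ge h).$$
Integrating over $h$ yields $\mathbb E\min\{\gamma_ja_j,1\}\le\Lambda\,\mathbb ER$. The total surplus is therefore at most $(\Lambda J(L)-1)\,\mathbb ER\le0$. □

## C SUPPLEMENTARY MATERIALS FOR SECTION 4

*Proof of Theorem 4.1.* Decompose $\alpha=\sum_I\phi_I\mathbf 1_I$ over its upper level sets. By Theorem 3.1,
$$\frac{\rho^T\alpha}{\Pi(\alpha)}=\frac{\sum_I\phi_I\sum_{j\in I}\rho_j}{\sum_I\phi_I(|I|+1)}\le\max_k\frac{\rho_1+\dots+\rho_k}{k+1}.$$
Equality holds at $\alpha=\mathbf 1_{\{1,\dots,k\}}$ for a maximizing $k$. □

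*Proof of Theorem 4.2.* Group 2 is an instance of the same model after multiplying $(w,\tau)$ by $\beta$. Its margin is $\mathcal M^{(2)}=\{0<t\le1/\beta\}\subseteq\mathcal M$, and its minimum effective discounts are $\beta\gamma_j$. Lemma B.1 and (4) give, for every $j\le M_+$,
$$\mathbb E\big[R^{(2)}\mathbf 1_{\mathcal M^{(2)}}\big]\ge\beta A_j^{(2)}-o(D).$$

A group 2 agent with $0<t(x)<(1-D)/\beta$ is accepted, so its action $a$ satisfies $c^Ta\ge t(x)+\gamma^Ta$. A group 1 agent with the same attribute can copy $a$ and pay $(\beta-1)c^Ta$ less. Its conventional utility is higher by only $(\beta-1)t(x)$. Hence
$$R^{(1)}(x)\ge R^{(2)}(x)+(\beta-1)\gamma^Ta .$$

The rest of $\mathcal M^{(2)}$ contributes $o(D)$ to the integral of the right side. Integrating and applying Lemma A.1(1) to group 1 gives
$$H^{(1)}-|A^{(1)}|\ge(\beta-1)|A^{(2)}|+\beta A^{(2)}_j-o(D).$$
This inequality is linear, so it also holds for lotteries. Maximizing over $j$ proves the first claim.

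For the stated family, $|A^{(1)}|\ge k\varepsilon-o(\varepsilon)$, and so the left side is at most $(1+\epsilon)\varepsilon+o(\varepsilon)$. Since $\max_jA^{(2)}_j\ge|A^{(2)}|/k$, we obtain
$$|A^{(2)}|\le\frac{k(1+\epsilon)\varepsilon}{\beta+k(\beta-1)}+o(\varepsilon).$$
Dividing by $|A^{(1)}|$ proves the second claim. □
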